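# Measuring Drift: A Square-Root Law for Soft-Optimal Policies in Non-Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic-regret analyses of maximum-entropy RL charge the learner for the distance travelled by the soft-optimal policy. This distance is usually bounded by $x=B/(\mu(1-\gamma))$, where $B$ is the variation budget and $\mu$ the temperature. We show that when rewards and transitions drift linearly, the true worst case at a given state is $\Theta(\sqrt x)$. The rate is sharp in the temperature, the horizon and both kinds of variation, and it holds for any number of states and actions. For drift with bounded acceleration, a square-root law persists with an unavoidable factor $\sqrt{\log(1/(1-\gamma))}$. The same argument determines how often an unregularized agent must replan, improving quadratically on the simulation lemma. Finally, cooling a fixed MDP through all temperatures moves the policy by $\Theta(\log|\mathcal A|/(1-\gamma))$ in the worst case.

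## 1. Introduction

An agent in a changing environment chases a moving target. In maximum-entropy RL this target is the soft-optimal policy, and its path length measures how hard the chase is.

Wang et al. (2026) build their entropy schedule, AES, on this quantity. They bound each step of the target by the change in the MDP, divided by $\mu(1-\gamma)$, and then add up the steps. They evaluate the schedule under abrupt, linear, periodic and mixed drift. These modes have much more structure than a variation budget records, and the schedule adds a second source of motion by changing the temperature.

This raises a question: **how far does the soft-optimal policy actually travel under structured drift, or under a temperature sweep?**

The one-step bound has the right order, since a small change can flip a nearly tied decision. Our main observation is that **such flips cannot keep happening**. Moving the policy makes the optimal value curve upward. Since the value is bounded, this must be offset by downward curvature in the values of fixed policies. We show that the available curvature is a full horizon factor smaller than sup-norm estimates suggest.

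With $H=1/(1-\gamma)$, the resulting worst-case orders are as follows. The parameter ranges for the lower bounds are given in Section 3.

| Quantity | First-order bound | Sharp order |
|---|---|---|
| Path length, straight drift | $HB/\mu$ | $\sqrt{HB/\mu}$ |
| Mean speed, accelerations $a_r,a_P$ | $H(\sqrt{a_r}+H\sqrt{a_P})/\mu$ | $\sqrt{H(a_r+Ha_P\log H)/\mu}$ |
| Replannings at accuracy $\varepsilon$, straight drift | $HB/\varepsilon$ | $\sqrt{HB/\varepsilon}$ |
| Path length, cooling with $K$ actions | diverges as $\mu\to0$ | $H\log K$ |

## 2. Related Work

### 2.1 Sensitivity of Drifting MDPs

The closest result is the comparator-drift bound of Wang et al. (2026, Section 3.4 and Appendix A.7). Its counterpart for values is the simulation lemma (Kearns & Singh, 2002), whose optimal form for a pair of MDPs is due to Lobel & Parr (2024). Adding either estimate along a finely sampled path gives a bound linear in the variation.

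Zhang et al. (2026) control $Q^\star$ along a path of MDPs through its length, its curvature and an inverse-gap penalty for action switches. Musavi et al. (2026) use regret bounds to schedule replanning. In contrast, we bound the motion of the policy itself, need no action gap, and prove matching lower bounds.

### 2.2 Temperature Paths and Borrowed Tools

Müller & Cayci (2024) identify the temperature path with the natural policy gradient flow. Van der Laan & Kallus (2025) prove Lipschitz continuity along the temperature path, and Adamczyk et al. (2026) study annealing thermodynamically.

Several of our ingredients are classical.

- Obtaining a square-root length from the convexity of a log-partition function follows Štefankovič et al. (2009). Approximating a convex function by $O(\varepsilon^{-1/2})$ tangents is standard (Rote, 1992). These ideas apply directly to linear reward drift. Transition drift destroys convexity, and handling it is the main work here.
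- We use a total-variance bound in the style of Azar et al. (2013), the inequality of Glaeser (1963), and the cosine substitution from Bernstein's polynomial inequality.
- Our logarithmic lower bound exploits the $\sqrt{n\log n}$ estimation rate for densities that vanish linearly (Woodroofe, 1972).
- The cooling proof resembles the monotone-normalizer argument of Agarwal et al. (2021).

## 3. Theory

### 3.1 Main Theoretical Claims

Proposition 3.1 is the structural claim: values of fixed policies have small curvature. Theorems 3.2 and 3.3 turn it into sharp path lengths, and Theorem 3.4 transfers it to zero temperature. Theorem 3.5 treats cooling. All proofs are in Appendix A.

**Soft MDPs.** The state set $\mathcal S$ is finite, there are $K$ actions, and rewards lie in $[0,1]$. We penalize a policy by $\mu\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\mathrm{Unif})$ per step. This differs from the entropy bonus by a constant, so it gives the same optimal policy:
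$$
Q=r+\gamma PV,\qquad V(s)=\mu\log\Big(\frac1K\sum_a e^{Q(s,a)/\mu}\Big),\qquad \pi^\star(a|s)\propto e^{Q(s,a)/\mu}. \tag{1}
$$
With this normalization, $0\le V\le H$.

**Path length.** For a path of MDPs $M_u=(r_u,P_u)$, with dots denoting $d/du$, define
$$
\mathcal L(s)=\int\|\dot\pi_u^\star(\cdot|s)\|_1\,du .
$$
This is the supremum of the discrete comparator drift $\sum_t\|\pi^\star_{u_t}(\cdot|s)-\pi^\star_{u_{t-1}}(\cdot|s)\|_1$ over increasing sampling times.

**Curved drift.** A *curved drift* is a $C^1$ path $(M_u)_{u\in\mathbb R}$ with piecewise continuous second derivative such that, for all $s,a$,
$$
|\ddot r(s,a)|\le a_r,\qquad \|\ddot P(\cdot|s,a)\|_1\le a_P .
$$
Put $\Gamma=a_r+\gamma Ha_P\log(4H)$.

**Straight drift.** A *straight drift* is a segment $(1-\theta)M^{(0)}+\theta M^{(1)}$, $\theta\in[0,1]$. Let $\Delta^r$ and $\Delta^P$ bound the largest reward difference and the largest $\ell_1$ transition difference between its endpoints. Put
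$$
B=\Delta^r+\gamma H\Delta^P,\qquad x=HB/\mu .
$$
The argument of Wang et al., with $V_{\max}=H$, gives $\mathcal L(s)\le x$.

We always parametrize a segment by $\theta=\sin^2(u/2)$, $u\in[0,\varpi]$, where $\varpi=3.14\ldots$ (the letter $\pi$ is reserved for policies). Extended to $u\in\mathbb R$, this is a curved drift with $a_r=\Delta^r/2$ and $a_P=\Delta^P/2$.

Throughout, $c>0$ denotes an absolute constant and $c_0=2^{-15}$.

### 3.2 The value of a fixed policy has small curvature

**Proposition 3.1 (Second-order simulation lemma).** Fix $\mu\ge0$ and a stationary policy, and let $W_u$ be its penalized value in $M_u$. Set
$$
\Lambda=\tfrac{13}{4}HB\ \text{ for a straight drift},\qquad \Lambda=16H\Gamma\ \text{ for a curved drift}.
$$
At every $u$ where $0\le W_u\le H$, we have $\|\dot W_u\|_\infty\le\sqrt{H\Lambda}$. If the path is twice differentiable there, also $\|\ddot W_u\|_\infty\le\Lambda$.

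The hypothesis holds for every policy when $\mu=0$. When $\mu>0$, it holds for the policy that is soft-optimal at $u$. For a segment with $\Delta^P$ of order one, sup-norm estimates give curvature $O(H^3)$, whereas the proposition gives $O(H^2)$.

### 3.3 Straight drift obeys a square-root law

**Theorem 3.2 (Straight drift).**

(a) For every straight drift, every $\mu>0$ and every state $s$,
$$
\mathcal L(s)\le6\sqrt x .
$$
Moreover, if $d_u^\star$ is the normalized discounted occupancy of $\pi_u^\star$ from a fixed initial distribution, then
$$
\int\mathbb E_{s\sim d_u^\star}\|\dot\pi_u^\star(\cdot|s)\|_1\,du\le6\sqrt{B/\mu},\qquad
\int\max_s\|\dot\pi_u^\star(\cdot|s)\|_1\,du\le6\sqrt{|\mathcal S|\,x}.
$$

(b) Let $\gamma\ge\frac12$, $\Delta^r\in[0,1]$, $\Delta^P\in[0,2]$ and $0<\mu\le c_0H\min\{1,B\}$. Some two-action straight drift with these variation bounds has a state $s_0$ with $\mathcal L(s_0)\ge c\sqrt x$.

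Thus the usual bound is, up to a constant, the square of the true worst case.

### 3.4 Curved drift costs a logarithm

**Theorem 3.3 (Curved drift).**

(a) For every curved drift, every interval of length $\tau$ and every state $s$,
$$
\mathcal L(s)\le4\tau\sqrt{H\Gamma/\mu}+\sqrt{H/\mu}.
$$

(b) Let $\gamma\ge\frac12$, $0<\mu\le c_0H$, and $a_r,a_P\ge0$ with $\Gamma>0$. Some two-action curved drift with these acceleration bounds is periodic, with a period $\tau$, and satisfies $\mathcal L(s_0)\ge c\,\tau\sqrt{H\Gamma/\mu}$ over each period.

In particular, the logarithm in $\Gamma$ cannot be removed. A curved kernel can slide a region of nearly zero probability across the state space. A trajectory then carries more information about $u$, and optimal decisions can change more often.

### 3.5 Bridge to unregularized RL

**Theorem 3.4 (Replanning).** Let $\mu=0$, $\varepsilon>0$, and fix an initial distribution.

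(a) Along any straight drift, one can remain $\varepsilon$-optimal while changing policy at most $12\sqrt{HB/\varepsilon}$ times.

(b) Under the assumptions of Theorem 3.2(b), with $\varepsilon$ in place of $\mu$, some two-action straight drift requires at least $c\sqrt{HB/\varepsilon}$ changes from a fixed initial state. This holds even for randomized, history-dependent policies.

Here a policy is $\varepsilon$-optimal at $\theta$ if its return in the MDP with parameter $\theta$ is within $\varepsilon$ of the optimum.

### 3.6 Cooling has bounded length

**Theorem 3.5 (Temperature path).** Fix an MDP and let $\mu$ decrease from $\infty$ to $0$.

(a) At every state, the soft-optimal policy travels $\ell_1$ distance at most $2H\log K$.

(b) If $\gamma\ge\frac12$ and $K\ge2$ is a power of two, some MDP has a state where it travels at least $\frac15H\log K$.

### 3.7 Interface with the four drift modes

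Suppose a sequence of MDPs with total budget $B_T$ consists of $k$ straight pieces, each traversed monotonically. An abrupt jump is one such piece. So is a linear ramp between two MDPs, or a half-period of an oscillation between them. Theorem 3.2 and Cauchy–Schwarz give, at every state,
$$
\sum_t\|\pi_t^\star(\cdot|s)-\pi_{t-1}^\star(\cdot|s)\|_1\le6\sqrt{kHB_T/\mu}.
$$
If a physical parameter is interpolated and the kernel depends on it nonlinearly but smoothly, Theorem 3.3 is the relevant statement.

**Scope.** These are results about the comparator, not regret bounds for AES. They do not cover simultaneous motion of the temperature and the MDP. The lower bounds use state spaces that grow with the parameters. Finally, if the maximum over states is taken at every step, some dependence on $|\mathcal S|$ is unavoidable (Remark A.5).

## 4. Conclusion

Under straight or smooth drift, the soft-optimal policy travels a distance that scales as $\mu^{-1/2}$ rather than $\mu^{-1}$. We determined the sharp dependence on the horizon in both cases, together with the corresponding replanning complexity and the length of a temperature sweep. A natural next step is to treat joint paths, in which the temperature responds to the environment.

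## References

- Adamczyk, Rojas, Kulkarni (2026). Thermodynamics of reinforcement learning curricula. arXiv:2603.12324.
- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Glaeser (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Lobel, Parr (2024). An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
- Müller, Cayci (2024). Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
- Musavi, Puthumanaillam, Hernandez, Schafer, Ornik (2026). When should a robot replan? arXiv:2606.16972.
- Rote (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*.
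- Štefankovič, Vempala, Vigoda (2009). Adaptive simulated annealing. *JACM*.
- van der Laan, Kallus (2025). Soft fitted Q-iteration without Bellman completeness. arXiv:2512.23927.
- Wang, Xia, Chen, Liu (2026). Tracking drift: Variation-aware entropy scheduling for non-stationary reinforcement learning. arXiv:2601.19624.
- Woodroofe (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.*
- Zhang, Imani, Lan (2026). Geometry of drifting MDPs with path-integral stability certificates. arXiv:2601.21991.

## Appendix A. Theory Details and Proofs for Section 3

### A.1 Guide to Appendix A

Appendices A.2–A.3 prove the curvature estimate, and A.4–A.5 derive the upper bounds. Appendices A.6–A.8 give the lower bounds. Appendix A.9 treats cooling and can be read independently.

For a stationary policy $\pi$, let $\mathbb E_\pi$ average over the action at each state, and put $\mathcal R=(\mathrm{Id}-\gamma P^\pi)^{-1}$. This operator is positive, $\mathcal R1=H$, and $\mathcal Rg\ge g$ for $g\ge0$. Inequalities between functions are pointwise. Write $\sigma_f^2(s,a)=\mathrm{Var}_{P(\cdot|s,a)}f$.

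The Jacobian of the fixed-point equation (1) with respect to $V$ is $\mathrm{Id}-\gamma P^{\pi^\star}$, which is invertible. Hence $V$ is smooth in $(r,P,\mu)$. Along our paths, $\dot V$ is therefore locally absolutely continuous.

### A.2 Two Variance Estimates

**Lemma A.1.** If $f=\mathcal Rg$ and $\mathcal R|g|\le m$, then $\gamma\mathcal R\,\mathbb E_\pi\sigma_f\le m\sqrt{2\gamma H}$.

*Proof.* We have $|f|\le m$ and $\gamma P^\pi f=f-g$. Therefore
$$
\gamma\,\mathbb E_\pi\sigma_f^2\le\gamma P^\pi f^2-\gamma(P^\pi f)^2\le\gamma P^\pi f^2-(f-g)^2\le-(\mathrm{Id}-\gamma P^\pi)f^2+2m|g| .
$$
Applying $\mathcal R$ gives $\gamma\mathcal R\,\mathbb E_\pi\sigma_f^2\le2m^2$. Cauchy–Schwarz and $\mathcal R1=H$ finish the proof. ∎

We also need Glaeser's inequality. If $y\ge0$ on $\mathbb R$ and $\dot y$ is $a$-Lipschitz, then $0\le y(u)+\dot y(u)t+at^2/2$ for all $t$. Hence
$$
\dot y^2\le2ay. \tag{2}
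$$

**Lemma A.2.** Under the hypotheses of Lemma A.1, $\gamma\mathcal R\,\mathbb E_\pi|\dot Pf|\le qm$, where
$$
q^2=\gamma H\Delta^P\ \text{ for a straight drift},\qquad q^2=5\gamma Ha_P\log(4H)\ \text{ for a curved drift}.
$$

*Proof.* Fix $u,s,a$, write $p=P_u(\cdot|s,a)$, and put $\bar f=f-\mathbb E_pf$. Since $\dot p$ has total mass zero, $\dot Pf=\sum\dot p\,\bar f$.

**Straight drift.** Here $\dot\theta^2=\theta(1-\theta)$, so $\dot p=0$ at the endpoints. For $0<\theta<1$, let $\eta=p^{(1)}-p^{(0)}$. Coordinatewise, $p\ge\theta\eta_+$ and $p\ge(1-\theta)\eta_-$. Thus
$$
\sum_{p>0}\frac{\dot p^2}{p}\le(1-\theta)\sum\eta_++\theta\sum\eta_-\le\frac{\Delta^P}2 .
$$
Also $\dot p=0$ wherever $p=0$. Cauchy–Schwarz gives $|\dot Pf|\le\sqrt{\Delta^P/2}\,\sigma_f$, and Lemma A.1 applies.

**Curved drift.** For every set $E$ of next states, $|\ddot p(E)|\le a_P/2$. By (2), $|\dot p(E)|\le\sqrt{a_P\,p(E)}$. Decomposing $\bar f$ into its positive and negative level sets gives
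$$
|\dot Pf|\le\sqrt{2a_P}\int_0^{2m}\sqrt{p(|\bar f|>t)}\,dt .
$$
The part of the integral below $t_0=m/\sqrt H$ is at most $t_0$. The remaining part is at most
$$
\Big(\int_{t_0}^{2m}\frac{dt}{2t}\Big)^{1/2}\Big(\int_0^\infty2t\,p(|\bar f|>t)\,dt\Big)^{1/2}=\tfrac12\sqrt{\log(4H)}\;\sigma_f .
$$
Lemma A.1 now yields
$$
\gamma\mathcal R\,\mathbb E_\pi|\dot Pf|\le m\sqrt{\gamma Ha_P}\,\big(\sqrt2+\sqrt{\log(4H)}\big).
$$
Since $H\ge1$, the square of the bracket is at most $5\log(4H)$. ∎

### A.3 Proof of Proposition 3.1

Let $\ell=\mathbb E_\pi r-\mu\,\mathrm{KL}(\pi\|\mathrm{Unif})\le1$ be the one-step payoff. Then $W-H=\mathcal R(\ell-1)$ and $\mathcal R|\ell-1|=H-W\le H$. As $\dot P$ annihilates constants, Lemma A.2 gives
$$
\gamma\mathcal R\,\mathbb E_\pi|\dot PW|\le qH .
$$
Applying (2) to $r$ and to $1-r$ gives $|\dot r|\le\sqrt{a_r}$.

Differentiating the policy-evaluation equation once,
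$$
\dot W=\mathcal Rg,\qquad g=\mathbb E_\pi[\dot r+\gamma\dot PW],\qquad \mathcal R|g|\le m:=H(\sqrt{a_r}+q). \tag{3}
$$
Differentiating again,
$$
\ddot W=\mathcal R\,\mathbb E_\pi\big[\ddot r+\gamma\ddot PW+2\gamma\dot P\dot W\big]. \tag{4}
$$
We have $|\ddot PW|=|\ddot P(W-H/2)|\le a_PH/2$. By (3), Lemma A.2 can be applied a second time, to $f=\dot W$. Hence
$$
|\ddot W|\le Ha_r+\tfrac12\gamma H^2a_P+2qm\le H\big(2a_r+\tfrac12\gamma Ha_P+3q^2\big).
$$
Substituting the values of $q$ shows that the right side is at most $\Lambda$ in both cases. Finally, $|\dot W|^2\le m^2\le2H^2(a_r+q^2)\le H\Lambda$. ∎

### A.4 From Curvature to Path Length

Let $\mathcal I_u(s)=\sum_a\dot\pi_u^\star(a|s)^2/\pi_u^\star(a|s)$ be the Fisher information of the policy. Cauchy–Schwarz gives $\|\dot\pi_u^\star(\cdot|s)\|_1^2\le\mathcal I_u(s)$.

**Lemma A.3.** Fix $u$, and let $W$ be the value of the policy $\pi=\pi_u^\star$, held fixed as the MDP varies. At $u$, we have $\dot V=\dot W$. If the path is twice differentiable there, then
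$$
\ddot V=\ddot W+\mu\,\mathcal R\mathcal I .
$$

*Proof.* Differentiating (1) gives
$$
\dot V=\mathbb E_\pi\dot Q,\qquad \dot\pi^\star=\pi^\star(\dot Q-\dot V)/\mu,\qquad \dot Q=\dot r+\gamma\dot PV+\gamma P\dot V .
$$
Since $V=W$ at $u$, comparison with (3) gives $\dot V=\dot W$. Next,
$$
\ddot V=\mathbb E_\pi\ddot Q+\sum_a\dot\pi^\star\dot Q=\mathbb E_\pi\big[\ddot r+\gamma\ddot PV+2\gamma\dot P\dot V\big]+\gamma P^\pi\ddot V+\mu\mathcal I .
$$
Solve for $\ddot V$ and compare with (4). ∎

Integrating over $[v,v+\tau]$ and using Proposition 3.1,
$$
\mu\int_v^{v+\tau}\mathcal R_u\mathcal I_u\,du\le\Lambda\tau+\dot V_{v+\tau}-\dot V_v. \tag{5}
$$

**Proof of Theorem 3.2(a).** At $u=0$ and $u=\varpi$ we have $\dot\theta=0$, so $\dot V=0$. Thus $\int\mathcal R\mathcal I\,du\le\frac{13}4\varpi x$. Since $\mathcal I\le\mathcal R\mathcal I$, Cauchy–Schwarz gives
$$
\mathcal L(s)\le\varpi\sqrt{13x/4}\le6\sqrt x .
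$$
The other two bounds follow in the same way. Use $\mathbb E_{d^\star}\mathcal I=H^{-1}\mathbb E_\rho[\mathcal R\mathcal I]$, where $\rho$ is the initial distribution, and $\max_s\mathcal I(s)\le\sum_s\mathcal I(s)$. ∎

**Proof of Theorem 3.3(a).** By (5) and $|\dot V|\le\sqrt{H\Lambda}$,
$$
\mu\,\mathcal L(s)^2\le\Lambda\tau^2+2\tau\sqrt{H\Lambda}\le\big(\tau\sqrt\Lambda+\sqrt H\big)^2 .
$$
Substitute $\Lambda=16H\Gamma$. ∎

### A.5 Proof of Theorem 3.4(a)

Assume $B>0$, the other case being trivial. For each deterministic stationary policy, set $G^\pi(u)=\mathbb E_\rho W_u^\pi+\Lambda u^2/2$. By Proposition 3.1, $G^\pi$ is convex. Its slopes at $0$ and $\varpi$ are $0$ and $\Lambda\varpi$. So $G=\max_\pi G^\pi$ is convex, with slopes in $[0,\Lambda\varpi]$ on $[0,\varpi]$.

Put $h=\sqrt{\varepsilon/\Lambda}$. Cut $[0,\varpi]$ at the positive multiples of $h$. Also cut it where the right derivative of $G$ first reaches each positive multiple of $\Lambda h$. This makes at most $2\varpi/h\le12\sqrt{HB/\varepsilon}$ cuts. Each piece has length at most $h$, and the subgradients of $G$ in its interior differ by at most $\Lambda h$.

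On each piece, use a policy $\pi$ that is optimal at an interior point $v$. The tangent to $G^\pi$ at $v$ lies below $G^\pi$ and touches $G$ at $v$, so its slope is a subgradient of $G$. Throughout the piece,
$$
G(u)-G^\pi(u)\le G(u)-G(v)-\dot G^\pi(v)(u-v)\le\Lambda h^2=\varepsilon .
$$
The left side is exactly the suboptimality of $\pi$ in $M_u$. ∎

### A.6 Turning Value Swings into Policy Switches

A *gadget* is a drifting MDP whose rewards and transitions do not depend on the action. Its entry state has value $Yw(u)$, where $0<Y\le H$ and $w$ is continuous with values in $[0,1]$. The gadget makes $N$ *swings* if $w$ is alternately at most $\frac14$ and at least $\frac34$, starting with either, at $N+1$ increasing times.

**Lemma A.4.** Let $\gamma\ge\frac12$ and $0<\epsilon\le Y/256$. By adding non-drifting states to a gadget with $N$ swings, one obtains a two-action MDP with a state $s_0$ such that:

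1. The unregularized optimal action gap $D(u)$ at $s_0$ alternates between values $\ge\epsilon$ and values $\le-\epsilon$ at least $\frac N{16}\sqrt{Y/\epsilon}$ times.
2. At temperature $\mu=\epsilon/2$, we have $\mathcal L(s_0)\ge\frac N{16}\sqrt{Y/\epsilon}$.

*Proof.* Let $k$ be the largest even integer not exceeding $\frac\gamma4\sqrt{Y/\epsilon}$. This last quantity is at least $2$, so $k\ge\frac1{16}\sqrt{Y/\epsilon}$. Divide $[0,1]$ into $k$ equal cells. Let $\nu_0$ and $\nu_1$ be the probability measures of the trapezoid rule and the midpoint rule on these cells.

Add the following states, for the finitely many values of $t$ required.

- The state $\mathsf b_t$ is absorbing with reward $Yt/H$, so its value is $Yt$.
- The state $\mathsf z_t$ has reward zero. One action enters the gadget and the other leads to $\mathsf b_t$. Its unregularized value is $\gamma Y\max\{w,t\}$.
- The state $s_0$ has reward zero. With probability $\frac12$, action $i\in\{0,1\}$ leads to $\mathsf z_t$ with $t\sim\nu_i$. Otherwise, action $0$ leads to $\mathsf b_0$ and action $1$ leads to $\mathsf b_{\gamma/(8k^2)}$.

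The gap between actions $0$ and $1$ is
$$
D=\frac{\gamma^2Y}2\Big[\int\max\{w,t\}\,(\nu_0-\nu_1)(dt)-\frac1{8k^2}\Big].
$$
Both rules are exact on every cell where the integrand is affine. Hence the integral is $0$ when $w$ is a cell endpoint, and $1/(4k^2)$ when $w$ is a cell midpoint. At these points $D=\mp\gamma^2Y/(16k^2)$, which has absolute value at least $\epsilon$. Each swing passes through $k+1$ consecutive such points, giving $k$ alternations. This proves the first claim.

At temperature $\mu$, the values of the gadget and of $\mathsf b_t$ are unchanged. The value of each $\mathsf z_t$ decreases by at most $\mu\log2$. So the soft gap differs from $D$ by at most $\mu/2$. When $\epsilon=2\mu$, the log-odds at $s_0$ alternate between values $\ge\frac32$ and values $\le-\frac32$. Each alternation moves the policy by at least $2\tanh\frac34>1$. ∎

### A.7 Proof of Theorems 3.2(b) and 3.4(b)

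**Reward gadget.** Take one absorbing state with reward $\Delta^r\theta$. Then $Y=H\Delta^r$, $w=\theta$ and $N=1$.

**Coin gadget.** Put
$$
\delta=\Delta^P/2,\qquad \zeta=\gamma H\delta,\qquad n=\lceil\zeta\rceil,\qquad N=\max\{1,\lfloor\sqrt n/2\rfloor\}.
$$
The state records a list of coin tosses. At each step, with probability $\delta$, a toss with bias $\theta$ is appended. Otherwise the state stays put. This is a straight drift with transition variation $2\delta=\Delta^P$.

Rewards are zero until $n$ tosses have been recorded, at which point the state becomes absorbing. Round the empirical frequency to the nearest grid point $j/N$. The absorbing state pays $1$ per step if $j$ is even and $0$ otherwise.

Each waiting time contributes an expected discount $\zeta/(1+\zeta)$, independently of the outcomes. Hence
$$
Y=H\Big(\frac\zeta{1+\zeta}\Big)^n,\qquad w=\Pr_\theta(j\text{ is even}).
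$$
If $n\ge4$ and $\theta$ is a grid point, Chebyshev's inequality bounds the probability of a rounding error by $N^2/n\le\frac14$. If $n<4$, the grid is $\{0,1\}$ and there is no error. So the gadget makes $N$ swings.

If $\zeta\le1$, then $n=1$ and $Y\ge H\zeta/2$. If $\zeta>1$, then $n\le2\zeta$, so $Y\ge He^{-2}\ge H/8$, while $N\ge\sqrt n/4$. In both cases,
$$
Y\ge\tfrac18H\min\{1,\zeta\},\qquad N^2Y\ge H\zeta/128 .
$$

**Conclusion.** Use the reward gadget if $\Delta^r\ge B/2$. Otherwise $\zeta\ge B/4$, and we use the coin gadget. Either way,
$$
Y\ge\tfrac1{32}H\min\{1,B\},\qquad N^2Y\ge HB/512 .
$$
The choice of $c_0$ allows us to apply Lemma A.4 with $\epsilon=2\mu$, which proves Theorem 3.2(b).

For Theorem 3.4(b), apply the lemma with $\epsilon=3\varepsilon$ and start at $s_0$. Whenever $|D|\ge3\varepsilon$, an $\varepsilon$-optimal policy must choose the better first action with probability at least $\frac23$. Every alternation therefore forces a change of policy. ∎

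**Remark A.5.** Attach states $\mathsf z_t$ to the reward gadget, with $t$ on a grid of spacing $\mu/(\gamma Y)$. The log-odds at $\mathsf z_t$ are $\gamma Y(\theta-t)/\mu$, so each state moves by a constant amount in its own window of $\theta$. For $\gamma\ge\frac12$ and large $x$, this gives $\int\max_s\|\dot\pi_u^\star(\cdot|s)\|_1\,du=\Omega(x)$ with $O(x)$ states. It matches the last bound of Theorem 3.2(a) at that size.

### A.8 Proof of Theorem 3.3(b)

It suffices to construct a periodic gadget that obeys the acceleration bounds, has $Y\ge H/4$, and makes $N\ge c\,\tau\sqrt\Gamma$ swings in a period $\tau$. Lemma A.4 with $\epsilon=2\mu$ then gives the theorem.

**Case 1: $a_r\ge\Gamma/2$.** Use an absorbing state with reward $\sin^2(\omega u/2)$, where $\omega=\sqrt{2a_r}$. Then $Y=H$, and there are two swings per period $2\varpi/\omega$.

In the remaining cases, $\gamma Ha_P\log(4H)\ge\Gamma/2$. Let $H_0$ be a sufficiently large absolute constant.

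**Case 2: $H\le H_0$.** Toss one coin with bias $\sin^2(\omega u/2)$, where $\omega=\sqrt{a_P}$, and move to an absorbing state whose reward is the outcome. Then $Y=\gamma H$, and there are two swings per period. Since $H$ is bounded, $\omega\ge c\sqrt\Gamma$.

**Case 3: $H>H_0$.** Put $n=\lfloor H\rfloor$, and let $L$ be the largest multiple of $4$ satisfying
$$
6L^2\le n\log(1+L/8).
$$
For large $H_0$, we have $L\ge c\sqrt{n\log n}$.

Let $\phi(y)=4\,\mathrm{dist}(y,\mathbb Z)$, a probability density on $\mathbb R/\mathbb Z$. For $i\in\mathbb Z/L\mathbb Z$, define
$$
p_v(i)=\int_{i/L}^{(i+1)/L}\phi(y-v)\,dy .
$$
This family is $C^1$ and $1$-periodic in $v$. Its second derivative $\phi'(\frac{i+1}L-v)-\phi'(\frac iL-v)$ is piecewise constant. Summing absolute values over $i$ gives at most $16$, the total variation of $\phi'$ on the circle. Setting $v=\sqrt{a_P}\,u/4$ thus meets the acceleration bound, with period $\tau=4/\sqrt{a_P}$.

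We have $p_{j/L}(i)=p_0(i-j)$, and $p_0(i)=(4i+2)/L^2$ for $0\le i<L/2$. Therefore, for $1\le d\le L/4$,
$$
\sum_i\Big(\sqrt{p_0(i+d)}-\sqrt{p_0(i)}\Big)^2
\ge\sum_{i=0}^{L/4-1}\frac{d^2}{L^2(i+d+1)}
\ge\frac{d^2}{L^2}\log\Big(1+\frac L{8d}\Big)
\ge\frac d{L^2}\log\Big(1+\frac L8\Big)\ge\frac{6d}n .
$$
The third inequality is Bernoulli's. It follows that the Hellinger affinity between $p_{j/L}^{\otimes n}$ and $p_{j'/L}^{\otimes n}$ is at most $e^{-3|j-j'|}$ for $j,j'\in\{0,\dots,L/4\}$.

Let $\hat j$ be the maximum-likelihood index in this set, computed from $n$ samples. Markov's inequality, applied to square roots of likelihood ratios, gives
$$
\Pr_{v=j/L}(\hat j\ne j)\le2\sum_{d\ge1}e^{-3d}<\tfrac14 .
$$

The gadget draws one sample from $p_v$ at each of its first $n$ steps and records it in the state, with zero reward. It then becomes absorbing and pays $1$ per step exactly when $\hat j$ is even. We have $Y=\gamma^nH\ge H/4$, because $(1-1/H)^H\ge\frac14$ for $H\ge2$. The number of swings per period is at least
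$$
L/4\ge c\,\tau\sqrt{a_PH\log H}\ge c\,\tau\sqrt\Gamma ,
$$
with $c$ decreased as needed. ∎

### A.9 Proof of Theorem 3.5

**Upper bound.** Let $\beta=1/\mu$, and let $V^0,Q^0$ be the unregularized optimal values. Define
$$
F=\beta(V-V^0),\qquad Z=\beta(Q^0-V^0)+\gamma PF .
$$
The penalty per step lies in $[0,\mu\log K]$, so $-H\log K\le F\le0$. By (1), $F=\log(\frac1K\sum_ae^Z)$ and $\pi^\star\propto e^Z$.

Write $\pi=\pi^\star$, and let primes denote $d/d\beta$. Then
$$
F'=\mathbb E_\pi Z',\qquad Z'=Q^0-V^0+\gamma PF' .
$$
Thus $F'=\mathcal R\,\mathbb E_\pi[Q^0-V^0]\le0$, and consequently $Z'\le0$ for every action. Hence
$$
\|\pi'(\cdot|s)\|_1=\mathbb E_\pi|Z'-F'|\le\mathbb E_\pi|Z'|+|F'|=-2F'(s).
$$
Integrating over $\beta\in(0,\infty)$ gives at most $2H\log K$.

**Lower bound.** Let $k=\lfloor\gamma H\rfloor\ge H/4$, and take two groups of $k$ absorbing states. At $s_0$, the reward is zero. Half of its actions lead to a uniformly random state of the first group, and half to a uniformly random state of the second.

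List $2k\log_2K$ *events*, alternating between the groups, with $\log_2K$ events for each absorbing state. Fix $\eta\in(0,1)$. Event $i$ assigns reward $1-\eta^i$ to half of the still unassigned actions of its state. The last remaining action of each state receives reward $1$.

Consider the temperatures $\mu_i=\eta^{i+1/2}$ for $0\le i\le2k\log_2K$. As $\eta\to0$, the weight $e^{-\eta^j/\mu_i}$ tends to $0$ if $j\le i$ and to $1$ if $j>i$. So an absorbing state that has had $l$ events up to index $i$ satisfies
$$
(V-H)/\mu_i\to-lH\log2 .
$$
The limiting log-odds between the two groups at $s_0$ therefore alternate between $0$ and $-\gamma H\log2/k\le-\log2$. In the limit, each event moves the policy by at least $\frac13$ in $\ell_1$. The total is at least
$$
\tfrac23k\log_2K\ge\tfrac16H\log_2K>\tfrac15H\log K .
$$
Any sufficiently small $\eta$ gives the claim. ∎
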